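# A Short Proof that Linear Programming Solves the Minimum Weighted Paired-Dominating Set Problem in Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Tural and Arı gave an integer programming formulation of the minimum weighted paired-dominating set problem, with weights on the selected vertices and on the edges that pair them. Their main theorem states that its linear programming relaxation is integral for every tree. We give a short, self-contained proof of this theorem. After eliminating the vertex variables and ordering the edges by depth, we show that a non-integral point has fewer distinct tight constraints on its fractional edges than it has fractional edges. Such a point cannot be extreme. The proof uses no induction and no decomposition of the tree.

**Keywords:** paired-domination, tree, integral polytope, linear programming, totally balanced matrix

## 1. Introduction

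Domination problems ask for a cheap set of vertices from which a whole graph can be reached in one step [1]. This paper concerns the variant in which the chosen vertices must come in adjacent pairs, and a theorem of Tural and Arı [2] that describes its solutions in trees by linear inequalities.

Let $G=(V,E)$ be a finite simple graph, and let $\delta(i)$ denote the set of neighbors of a vertex $i$. A set $S\subseteq V$ is *dominating* if $\delta(i)$ meets $S$ for every $i\notin S$. It is *paired-dominating* if, in addition, it is the set of endpoints of some matching $M$. A polytope is *integral* if all its extreme points are integer vectors. Two sets are *nested* if one contains the other.

Paired-domination is due to Haynes and Slater [3], who used it to model guards that each need a partner nearby. Given real weights $w_i$ on the vertices and $\alpha_e$ on the edges, the *minimum weighted paired-dominating set problem* (MW-PDSP) asks for a pair $(S,M)$ as above that minimizes
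$$\sum_{i\in S}w_i+\sum_{e\in M}\alpha_e .$$
This is the objective of the formulations in [2]. (The introduction of [2] instead charges every edge induced by $S$. The integrality theorem does not involve the objective.)

For trees, Qiao et al. [4] gave a linear time algorithm for the unweighted problem, and Chen et al. [5] gave one for vertex weights. Lin and Hsieh [6] extended the latter result to block graphs. The polyhedral approach was taken by Tural and Arı [2], who also showed that their constraint matrix need not be totally unimodular. Their argument for integrality, which appears in a draft marked as incomplete, is the only earlier one we know. It treats stars separately, takes a smallest counterexample, states five claims about a fractional extreme point, and ends by counting tight constraints. The longest step rules out edges of value zero. It cuts the tree, attaches auxiliary paths, and recombines convex combinations by means of four lemmas and two algorithms.

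In this paper, we show that the count can be made directly, with none of these reductions, once the vertex variables are eliminated and only the fractional edges are counted. Beyond this elimination, all that is needed about trees is a nesting property, which is checked in a table of four rows.

The ideas behind the proof are classical. The constraints that remain after the elimination are sums over balls in the tree. Incidence matrices of such balls are totally balanced, by work of Giles [7] and Tamir [8]. Our nesting property is an instance of the orderings used for totally balanced matrices by Kolen [9], Farber [10], and Hoffman, Kolen and Sakarovitch [11]. Once this structure is noticed, one could also finish by quoting the integrality theory of balanced matrices [12, 13], as Aprile and Ferrarini [14] do for a different covering problem on forests. We finish instead by counting tight constraints, a standard technique [15], and rely on none of the results just cited.

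## 2. Linear Programming and Paired-domination in Trees

Let $x_i$ indicate that the vertex $i$ belongs to $S$, and let $y_e$, also written $y_{ij}$, indicate that the edge $e=\{i,j\}$ belongs to $M$. The linear programming relaxation of the formulation (IP-PD-2) of [2] is

$$
\text{(LP-PD)}\qquad
\begin{array}{llll}
\text{minimize} & \sum_{i\in V}w_ix_i+\sum_{e\in E}\alpha_ey_e & & \\[2pt]
\text{s.t.} & \sum_{j\in\delta(i)}x_j\ge 1, & \forall i\in V & \quad(1)\\[2pt]
& x_i=\sum_{j\in\delta(i)}y_{ij}, & \forall i\in V & \quad(2)\\[2pt]
& 0\le x_i\le 1, & \forall i\in V & \quad(3)\\[2pt]
& 0\le y_e\le 1, & \forall e\in E. & \quad(4)
\end{array}
$$

As in [2], we write $P_2(G)$ for the polytope defined by (1)–(4). For an integer point, (2)–(4) say that $y$ describes a matching $M$ and $x$ its set of endpoints $S$. Constraint (1) then holds automatically for $i\in S$, and for $i\notin S$ it says that $i$ has a neighbor in $S$. The integer points of $P_2(G)$ are therefore exactly the incidence vectors of the feasible pairs $(S,M)$.

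The following is the main theorem of Tural and Arı [2, Theorem 2.3].

**Theorem 2.1.** *The polytope $P_2(T)$ is integral for every tree $T=(V,E)$.*

We prepare for the proof by eliminating $x$ and proving one claim. For $A\subseteq E$, write $y(A)=\sum_{e\in A}y_e$. Let $E_i$ be the set of edges incident to $i$, and let
$$D_i=\bigcup_{j\in\delta(i)}E_j .$$
This union is disjoint because $T$ has no triangle. Thus (2) reads $x_i=y(E_i)$, and the left side of (1) becomes $y(D_i)$. It follows that $P_2(T)$ is the image of
$$Q=\{\,y\in[0,1]^E \mid y(E_i)\le 1 \text{ and } y(D_i)\ge 1,\ \forall i\in V\,\}$$
under the map $y\mapsto(x,y)$ given by (2). This map is linear and injective and has integer coefficients, so it suffices to show that $Q$ is integral.

Call the sets $E_i$ and $D_i$ *constraint sets*. Root $T$ at any vertex, and let the depth of a vertex be its distance from the root. Order the edges by nondecreasing depth of their deeper endpoint, breaking ties arbitrarily.

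**Claim 2.2.** *Let $L$ consist of an edge $e$ and all earlier edges. If $A$ and $B$ are constraint sets containing $e$, then $A\cap L$ and $B\cap L$ are nested.*

**Proof of Claim 2.2.** Let $e=\{u,v\}$, where $u$ is the parent of $v$, and let $p$ be the parent of $u$. (If $u$ is the root, put $E_p=\emptyset$ and omit the last row below.) We have $e\in E_i$ exactly when $i\in\{u,v\}$, and $e\in D_i$ exactly when $i$ is adjacent to $u$ or $v$. So the left column below lists all constraint sets containing $e$. The right column follows from the definitions, since $E_i\subseteq D_i$ for every $i$ and no edge of $L$ has an endpoint deeper than $v$.

| Constraint set | Its intersection with $L$ |
|---|---|
| $E_v$, or $D_c$ for a child $c$ of $v$ | $\{e\}$ |
| $E_u$, or $D_c$ for a child $c$ of $u$ | $E_u\cap L$ |
| $D_u$ | $(E_u\cup E_p)\cap L$ |
| $D_p$ | a superset of $(E_u\cup E_p)\cap L$ |

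Each set in the right column is contained in the next. $\square$

**Proof of Theorem 2.1.** Let $y$ be an extreme point of $Q$, and suppose that $F=\{e\in E\mid 0<y_e<1\}$ is nonempty. Consider the family
$$\mathcal R=\{\,A\cap F \mid A \text{ is a constraint set},\ y(A)=1,\ A\cap F\neq\emptyset\,\},$$
in which equal sets are counted once. If $y(A)=1$ and $A$ meets $F$, then $A$ contains no edge of value $1$. Hence $y(R)=1$ for every $R\in\mathcal R$.

Assign to each member of $\mathcal R$ its last edge in the order.

* *Distinct members receive distinct edges.* If $A\cap F$ and $B\cap F$ have the same last edge $e$, then both lie in the set $L$ of Claim 2.2, so they are nested by that claim. As $y$ sums to $1$ on both and is positive on $F$, they are equal.
* *No member receives the first edge $f$ of $F$.* Such a member would be $\{f\}$, but $y_f<1$.

Therefore $|\mathcal R|<|F|$, and the homogeneous equations $z(R)=0$, $R\in\mathcal R$, have a nonzero solution $z\in\mathbb R^F$. Extend $z$ by zero to $E$. Then $z(A)=0$ for every constraint set $A$ with $y(A)=1$, and $z_e=0$ whenever $y_e\in\{0,1\}$. All other inequalities defining $Q$ are strict at $y$. Thus $y+\varepsilon z$ and $y-\varepsilon z$ both lie in $Q$ for small $\varepsilon>0$, contradicting the choice of $y$ as an extreme point. $\square$

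Consequently, for every tree $T$, the polytope $P_2(T)$ is the convex hull of the incidence vectors of the feasible pairs $(S,M)$. If $T$ has at least two vertices, any maximal matching gives such a pair, so (LP-PD) is feasible. For arbitrary real weights, each of its optimal extreme points is then an optimal solution of the MW-PDSP.

## References

[1] T. W. Haynes, S. T. Hedetniemi, P. J. Slater, Fundamentals of Domination in Graphs, Marcel Dekker, 1998.

[2] M. K. Tural, Ç. Arı, Solving the minimum weighted paired-dominating set problem in trees using linear programming, draft manuscript, Middle East Technical University.

[3] T. W. Haynes, P. J. Slater, Paired-domination in graphs, Networks 32 (3) (1998) 199–206.

[4] H. Qiao, L. Kang, M. Cardei, D.-Z. Du, Paired-domination of trees, Journal of Global Optimization 25 (1) (2003) 43–54.

[5] L. Chen, C. Lu, Z. Zeng, Hardness results and approximation algorithms for (weighted) paired-domination in graphs, Theoretical Computer Science 410 (2009) 5063–5071.

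[6] C.-C. Lin, C.-Y. Hsieh, A linear-time algorithm for the weighted paired-domination problem on block graphs, arXiv:1605.00372 (2016).

[7] R. Giles, A balanced hypergraph defined by certain subtrees of a tree, Ars Combinatoria 6 (1978) 179–183.

[8] A. Tamir, A class of balanced matrices arising from location problems, SIAM Journal on Algebraic and Discrete Methods 4 (1983) 363–370.

[9] A. W. J. Kolen, Solving covering problems and the uncapacitated plant location problem on trees, European Journal of Operational Research 12 (1983) 266–278.

[10] M. Farber, Domination, independent domination, and duality in strongly chordal graphs, Discrete Applied Mathematics 7 (1984) 115–130.

[11] A. J. Hoffman, A. W. J. Kolen, M. Sakarovitch, Totally-balanced and greedy matrices, SIAM Journal on Algebraic and Discrete Methods 6 (1985) 721–730.

[12] C. Berge, Balanced matrices, Mathematical Programming 2 (1972) 19–31.

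[13] D. R. Fulkerson, A. J. Hoffman, R. Oppenheim, On balanced matrices, Mathematical Programming Study 1 (1974) 120–132.

[14] M. Aprile, L. Ferrarini, The strong total cover problem, arXiv:2610.23312 (2026).

[15] L. C. Lau, R. Ravi, M. Singh, Iterative Methods in Combinatorial Optimization, Cambridge University Press, 2011.
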